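# Solving Wasserstein Distributionally Robust Estimation to Any Accuracy Without a Saddle Point, for Nominal Covariances Well Conditioned Relative to the Radii

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimax mean square estimation in the model $y=Hx+w$, where $x\in\mathbb R^n$ and $w\in\mathbb R^m$ are independent and their distributions lie in two Wasserstein balls with Gaussian centers. When this nonconvex problem has no saddle point, the known semidefinite programs (SDPs) only bound its value. We give an approximation scheme for the problem over all measurable estimators under either of two conditions. The first is that the nominal covariance, measured in units of the radii, has condition number at most $\tau$ after at most $\tau$ small eigenvalues are discarded. The second is that the product of the radii is at most $\tau$ times the known threshold that guarantees a saddle point. Neither condition restricts $H$ or the dimension, and the first allows radii of any overall size. For every $\varepsilon\in(0,1)$, the scheme returns an estimator whose worst-case error is within a factor $1+\varepsilon$ of the minimax value. It uses $O((n+m)^3)+F(\tau,\varepsilon)$ real arithmetic operations and at most one call to a known SDP. The estimator is affine plus a function of a dimension-free number of linear features. The function $F$ is very large, so this is a complexity result and not a practical algorithm.

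## 1 Introduction

A distributionally robust estimator minimizes the largest mean square error over a set of plausible distributions. Suppose this set is a relative entropy ball [3] or a Wasserstein ball [4] around a Gaussian joint law of the parameter and the observation. Then the game has a saddle point formed by an affine estimator and a Gaussian distribution, and the problem reduces to a finite convex program.

In a measurement system, one usually also knows that the parameter and the noise are independent. Nguyen et al. [2] modeled this by a product of two Wasserstein balls, which is not convex, and asserted that an affine saddle point persists. Ding et al. [1] showed that it can fail to exist and characterized when it exists. For positive definite nominal covariances, they proved existence whenever
$$\rho_x\rho_w\le \lambda_{\min}^{1/2}(\hat\Sigma_x)\,\lambda_{\min}^{1/2}(\hat\Sigma_w).\tag{1}$$
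Without a saddle point, they obtained a lower bound and the best affine estimator from two SDPs, and they described the original infinite-dimensional problem as intractable. This leaves the main question open: can the minimax estimator be computed when there is no saddle point?

General methods do not answer this question. Duality for products of Wasserstein balls is known for separable losses [5]. The relaxations of [6] for i.i.d. products are proved to converge for concave losses. Numerical methods for minimax estimation treat one-dimensional problems [7], discretize the model [9], or require oracles that have been implemented efficiently in symmetric models [8]. Comparisons between linear and nonlinear estimators in Gaussian models give constant or logarithmic factors [10, 11].

We answer the question affirmatively, to any fixed relative accuracy, under Assumption 2 below. That assumption holds if the radius-normalized nominal covariance has a bounded condition number, or if (1) holds up to a bounded factor. Our contributions are the following.

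- **An approximation scheme.** Under Assumption 2, we compute a $(1+\varepsilon)$-minimax estimator and approximate the minimax value. The cost is at most one SDP, plus $O((n+m)^3)$ operations, plus a term independent of the dimension and of $H$. The comparison is with all measurable estimators. To our knowledge, this is the first such guarantee for this problem in the absence of a saddle point.
- **The form of a nearly minimax estimator.** If the normalized nominal covariance is bounded below, the nominal Wiener estimator needs only a correction that depends on a dimension-free number of explicit linear features. The matrices of the model need not commute.
- **A dimension-free regularity theorem.** Under the same lower bound, the correction can be chosen as a linear map plus a bounded Lipschitz function, with dimension-free constants. The difficulty is that a Wasserstein ball permits arbitrarily large displacements of small probability. We show that the adversary can disguise such displacements of $x$ and of $w$ as each other, so that a linear response to them is nearly optimal.

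Several tools are classical. The auxiliary Lemma 3.3 combines Pinsker's concentration argument [12] with the unobservable perturbations of optimal recovery [13]. Lemma 4.1 is an information bound in the spirit of [15], based on Talagrand's inequality [14]. Averaging nested projectors to make commutators small is familiar from operator theory [16].

Section 2 states the problem and the main theorem. Section 3 treats two regimes where an affine estimator suffices, and Section 4 proves the structural results. Section 5 gives the algorithm. Section 6 shows by example that nonlinear estimators are needed, and Section 7 concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For random vectors, $\|a\|_p=(E|a|^p)^{1/p}$ and $\operatorname{mmse}(a\mid b)=E|a-E[a\mid b]|^2$. All projectors are orthogonal. The *minimax theorem* refers to [17]: infimum and supremum commute for a convex-concave function on a product of convex sets if one set is compact and the function is continuous in that variable.

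## 2 Problem Formulation

Let $y=Hx+w$ with known $H\in\mathbb R^{m\times n}$, and put $d=n+m$. Let $\mathbb B$ be the set of product laws $P_x\times P_w$ of $(x,w)$ such that
$$W_2\big(P_x,\mathcal N(\hat\mu_x,\hat\Sigma_x)\big)\le\rho_x,\qquad W_2\big(P_w,\mathcal N(\hat\mu_w,\hat\Sigma_w)\big)\le\rho_w,$$
where $W_2$ is the type-2 Wasserstein distance. For Borel maps $f:\mathbb R^m\to\mathbb R^n$, define
$$\operatorname{risk}(f)=\sup_{P\in\mathbb B}E_P|x-f(y)|^2,\qquad V=\inf_f\operatorname{risk}(f).\tag{WDRE}$$
Let $V_L$ be the infimum over affine $f$. The SDP of [1, Section 4] yields $V_L$ and an affine minimizer, called the *robust linear estimator*.

**Assumption 1.** The radii are positive, and $\hat\Sigma_x,\hat\Sigma_w$ are positive semidefinite.

The normalized nominal covariance is
$$\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2),\qquad \Sigma_1=\hat\Sigma_x/\rho_x^2,\qquad \Sigma_2=\hat\Sigma_w/\rho_w^2 .$$

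**Assumption 2.** For a given integer $\tau\ge1$, at least one of the following holds.

i) All but at most $\tau$ eigenvalues of $\Sigma$ are at least $\lambda_{\max}(\Sigma)/\tau$.

ii) $\rho_x\rho_w\le\tau\,\lambda_{\min}^{1/2}(\hat\Sigma_x)\,\lambda_{\min}^{1/2}(\hat\Sigma_w)$.

Condition i) is unchanged when both radii are multiplied by the same number. It holds if $\Sigma$ has condition number at most $\tau$, and every instance satisfies it with $\tau=d$. Condition ii) with $\tau=1$ is (1).

We count arithmetic operations and comparisons on real numbers. An eigendecomposition of a symmetric matrix of order $d$ counts as $O(d^3)$ operations.

**Theorem 2.1.** *There are a computable function $F$ and an algorithm with the following properties. Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. The algorithm returns an estimator $f$ and a number $\hat V$ with*
$$\operatorname{risk}(f)\le(1+\varepsilon)V,\qquad|\hat V-V|\le\varepsilon V .$$
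*It uses $O(d^3)+F(\tau,\varepsilon)$ operations and ends in one of two ways.*

*(a) It solves the SDP of [1] once and returns the robust linear estimator.*

*(b) Without solving an SDP, it returns $f(y)=Ay+b+C'\psi(Cy+c)$. Here $C$ has at most $F(\tau,\varepsilon)$ rows, $C'$ has at most $F(\tau,\varepsilon)$ columns, and $\psi$ is a bounded piecewise multilinear function given by at most $F(\tau,\varepsilon)$ numbers.*

The proof occupies Sections 3–5. By translation, we take the nominal means to be zero. Put
$$z=(x/\rho_x,\;w/\rho_w),\qquad X=[\rho_xI_n,\ 0],\qquad G=[\rho_xH,\ \rho_wI_m],$$
so that $x=Xz$ and $y=Gz$. Subscripts $1,2$ on vectors in $\mathbb R^d$ denote the two blocks, and $J_1,J_2$ are the projectors onto these blocks.

A *scenario* is a random pair $(\xi,\delta)$ such that $\xi\sim\mathcal N(0,\Sigma)$, the pairs $(\xi_1,\delta_1)$ and $(\xi_2,\delta_2)$ are independent, and $E|\delta_j|^2\le1$ for $j=1,2$. The laws of $z=\xi+\delta$ over all scenarios correspond exactly to $\mathbb B$. A *mixed scenario* is a pair that is a scenario conditionally on a random variable $U$ with finitely many values.

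**Lemma 2.2.** *(i) Suppose that $(\xi,\delta)$ is a scenario except that $E|\delta_j|^2\le c_j$, where $c_j\ge1$. Then $E|Xz-f(Gz)|^2\le c_1c_2\operatorname{risk}(f)$ for every $f$.*

*(ii) Let $c\ge1$ and let $U$ be any random variable. Suppose that, given $U$, the two blocks of $(\xi,\delta)$ are independent, $\xi\sim\mathcal N(0,c\Sigma)$, and $E[|\delta_j|^2\mid U]\le c_j(U)$ with $c_j(U)\ge1$. Then*
$$\operatorname{mmse}(Xz\mid Gz)\le c\,E[c_1(U)c_2(U)]\,V.$$

**Proof.** For (i), multiply the $\delta_j$ by independent Bernoulli variables of means $1/c_j$. The result is a scenario, and it agrees with the original pair on an independent event of probability $1/(c_1c_2)$. For (ii), use the estimator $y\mapsto\sqrt c\,f(y/\sqrt c)$, apply (i) to $z/\sqrt c$ given $U$, and take the infimum over $f$. ∎

## 3 Two Regimes in Which the Robust Linear Estimator Suffices

This section disposes of very small and very large radii, with bounds that are uniform in $H$ and $d$. Throughout, $\eta\in(0,1/2]$. We call a matrix of the form $B=X-AG$ an *error matrix*.

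The proof of [1, Theorem 4.2] shows that
$$V_L=\max_{\Sigma_1',\Sigma_2',S\succeq0}\ \min_B\ \operatorname{Tr}\big[B(\operatorname{diag}(\Sigma_1',\Sigma_2')+S)B^\top\big],$$
where $B$ ranges over error matrices and the constraints are
$$\operatorname{Tr}(J_jS)+W_2^2\big(\mathcal N(0,\Sigma_j'),\mathcal N(0,\Sigma_j)\big)\le1,\qquad j=1,2.$$
Optimal couplings of Gaussian laws can be taken Gaussian [18], so this result has the following form.

**Lemma 3.1** ([1]). *There are centered, jointly Gaussian vectors $\xi\sim\mathcal N(0,\Sigma)$ and $\delta=\delta'+\mu$ such that $(\xi_1,\delta_1')$, $(\xi_2,\delta_2')$ and $\mu$ are independent, $E|\delta_j|^2\le1$, and $V_L=\min_BE|B(\xi+\delta)|^2$.*

We use these vectors in the next two proofs.

**Lemma 3.2.** *If $\max_j\lambda_{\min}(\Sigma_j)\ge\eta^{-2}$, then $V_L\le(1+\eta)^2V$.*

**Proof.** Suppose that $\lambda_{\min}(\Sigma_2)\ge\eta^{-2}$; the other case is the same. The pair $(\xi,J_1\delta)$ is a Gaussian scenario. Hence some error matrix $B$ satisfies $E|B(\xi+J_1\delta)|^2\le V$. By independence, $\|BJ_2\|^2\le\eta^2E|BJ_2\xi|^2\le\eta^2V$. Therefore $\|B(\xi+\delta)\|_2\le(1+\eta)\sqrt V$. ∎

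**Lemma 3.3.** *Let $N=\lceil e^{2/\eta^3}\rceil$ and $\theta(\eta)=\eta^3/N$. If $\|\Sigma\|\le\theta(\eta)$, then $V_L\le(1+C\sqrt\eta)V$ for an absolute constant $C$.*

**Proof. Step 1: Split the perturbation.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}\delta$, padded with zeros. Their sum is at most 2, so $i\lambda_i\le\eta^3$ for some $i\le N$. Let $\Pi$ project onto the span of the block components of the first $i-1$ eigenvectors. Then $\Pi$ commutes with $J_1$ and $J_2$, has rank at most $2i$, and satisfies $\|\operatorname{Cov}((I-\Pi)\delta)\|\le\eta^3/i$.

Put $z_s=\xi+(I-\Pi)\delta$, $z_c=\Pi\delta$ and $b_j=E|J_jz_c|^2$. Since $\|\operatorname{Cov}z_s\|\le4\eta^3/i$,
$$E|Mz_s|^2\le8\eta^3\|M\|^2\qquad\text{whenever }\operatorname{rank}M\le2i.\tag{2}$$

**Step 2: Treat the two parts separately.** Let the unit vector $e$ attain $h=\min_{|e|=1}|He|$. With the convention $1/0=\infty$, set
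$$V_c=\min\{\rho_x^2(b_1+\eta),\ \rho_w^2(b_2+\eta)/h^2\},\qquad u=\sqrt{V_c}\,(e/\rho_x,\,-He/\rho_w).$$
Then $Gu=0$, $|Xu|^2=V_c$ and $|u_j|^2\le b_j+\eta$. If the first term attains the minimum, let $B_c=X$. Otherwise let $B_c=X-H^\dagger G=[0,-\rho_wH^\dagger]$. In both cases,
$$E|B_cz_c|^2\le V_c,\qquad\|B_c\|^2\le V_c/\eta .$$

Let the error matrix $B_s$ attain $V_s=\min_B\{E|Bz_s|^2+\eta\|B\|^2\}$. By the minimax theorem, $V_s=\min_BE|B(z_s+\gamma)|^2$ for some independent centered Gaussian vector $\gamma$ with $E|\gamma|^2=\eta$.

**Step 3: Bound $V_L$ from above.** Let $\Pi'$ project onto $G^\dagger G(\operatorname{range}\Pi)$. Then $B=B_s+(B_c-B_s)\Pi'$ is an error matrix, and $Bz_c=B_cz_c$. Thus
$$B(\xi+\delta)=B_sz_s+B_cz_c+(B_c-B_s)\Pi'z_s .$$
By (2), the last term has $L^2$ norm at most $4\eta\sqrt{V_s+V_c}$. The vector $B_cz_c$ lies in a fixed subspace of dimension at most $2i$, so (2) also gives $|E\langle B_sz_s,B_cz_c\rangle|\le\eta\sqrt{8V_sV_c}$. Hence $V_L\le(1+C\eta)(V_s+V_c)$.

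**Step 4: Bound $V$ from below.** Let $s$ be an independent random sign, and put $z=z_s+\gamma+su$. Since $z_s+\gamma$ is Gaussian and $Gu=0$, we have $\operatorname{mmse}(Xz\mid Gz)=V_s+V_c$.

Given $U=(\mu,\gamma,s)$, the two blocks are independent. The conditional second moment of the perturbation in block $j$ is
$$\kappa_j=E|J_j(I-\Pi)\delta'|^2+\big|J_j\big((I-\Pi)\mu+\gamma+su\big)\big|^2 .$$
Its mean is at most $1+2\eta$. The covariance $\Gamma$ of $J_j((I-\Pi)\mu+\gamma)$ has norm at most $2\eta$, so
$$\operatorname{Var}\kappa_j=2\operatorname{Tr}\Gamma^2+4u^\top\Gamma u\le16\eta .$$
Thus $\|\max(1,\kappa_j)\|_2\le1+2\eta+4\sqrt\eta$. Lemma 2.2(ii) and the Cauchy–Schwarz inequality give $V_s+V_c\le(1+C\sqrt\eta)V$. ∎

## 4 The Structure of a Nearly Minimax Estimator

Throughout this section, we assume that
$$\Sigma\succeq\sigma^2I,\qquad 0<\sigma\le1,\qquad 0<\eta\le1/2 .$$
The constants in $O(\cdot)$ are bounded by explicit polynomials in $1/\sigma$ and depend on nothing else. We fix
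$$r=\lceil\eta^{-4}\rceil,\quad c=\frac{20}{\sigma\eta^6},\quad\alpha=\Big(\frac\eta c\Big)^4,\quad L=\frac{2c^2e^{1/\alpha}}{\eta^2},\quad k=\lceil L\eta^{-3}\rceil .$$

### 4.1 A Low-Rank Target

Put $D=\Sigma^{-1/2}$, $\zeta=D\xi$ and $v=Dz=\zeta+D\delta$. Then $\zeta$ is standard Gaussian, and $D$ is block diagonal with $\|D\|\le1/\sigma$. From now on we write scenarios as $(\zeta,\delta)$.

Let $Q$ project onto the row space of $G\Sigma^{1/2}$. Observing $y$ is equivalent to observing
$$\bar y=Qv=\Sigma^{1/2}G^\top(G\Sigma G^\top)^{-1}y .$$
We have $x=X\Sigma^{1/2}\bar y+T_0v$ with $T_0=X\Sigma^{1/2}(I-Q)$. The first term is the nominal Wiener estimator, and $\|T_0\|_F^2>0$ is its nominal error. We rescale the loss so that $\|T_0\|_F=1$. Then
$$1\le V\le(1+\sqrt2/\sigma)^2 .$$

Let $\mathcal E$ be the span of the first $\min(r,n)$ left singular vectors of $T_0$. Write $T_0=T+T'$, where $T$ is the projection of $T_0$ onto $\mathcal E$, and put $V_0=\|T'\|_F^2$. Then $TQ=T'Q=0$ and $\|T'\|\le\eta^2$. For $g:\mathbb R^d\to\mathcal E$, define
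$$f_g(y)=X\Sigma^{1/2}\bar y+g(\bar y),\qquad\operatorname{risk}_T(g)=\sup_{\text{scenarios}}E|Tv-g(Qv)|^2 .$$
Since $\|T'v\|_2\le\sqrt{V_0}+O(\eta^2)$ in every scenario,
$$V\le\operatorname{risk}(f_g)\le\operatorname{risk}_T(g)+V_0+O(\eta).\tag{3}$$

The next lemma says that a perturbation of bounded energy, observed in Gaussian noise, reveals little about a Gaussian vector of any dimension.

**Lemma 4.1.** *Let $\gamma$ be standard Gaussian on a Euclidean space, let $a$ be independent of $\gamma$, and let $u$ be square integrable. Let $\nu$ be standard Gaussian and independent of $(\gamma,a,u)$, and put $Y=a+u+\eta\nu$. On an extended probability space, there is a copy $\hat\gamma$ of $\gamma$ that is independent of $Y$ and satisfies $\|\gamma-\hat\gamma\|_2\le\|u\|_2/\eta$.*

**Proof.** The mutual information satisfies
$$I(\gamma;Y)\le I(\gamma;u+\eta\nu\mid a)\le I(u;u+\eta\nu)\le\frac{E|u|^2}{2\eta^2}.$$
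Talagrand's inequality [14] states that $W_2^2(P,\mathcal N(0,I))\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,I))$. Apply it to the conditional law of $\gamma$ given $Y$, choose optimal couplings measurably in $Y$, and average. ∎

### 4.2 A Nearly Minimax Lipschitz Estimator

Let $\mathcal G$ be the class of maps $g:\mathbb R^d\to\mathcal E$ of the form
$$g(y)=Ay+\psi(y),\qquad\|A\|\le L,\quad\sup|\psi|\le L,\quad\operatorname{Lip}\psi\le L .$$
The linear part will handle large displacements. The following lemma supplies pairs of nearly indistinguishable displacements, one in each block, that match the error of the best linear response.

**Lemma 4.2.** *Let $b_1,b_2\in[\eta,2]$ and $K=3/(\sigma\eta^2)$. Put $B_j(A)=(T-AQ)DJ_j$ and*
$$\omega=\min_A\big\{b_1\|B_1(A)\|^2+b_2\|B_2(A)\|^2+\eta^8\|A\|^2\big\}.\tag{4}$$
*Then $\omega\le4/\sigma^2$. Moreover, there are finitely many vectors $a^i\in\mathbb R^d$ and weights $p_{1i},p_{2i}>0$ such that*
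$$|TDa^i|=K,\qquad\sum_ip_{ji}|a_j^i|^2\le b_j,\qquad\sum_ip_{ji}\le\eta^3/2,\tag{5}$$
$$\sum_i\frac{p_{1i}p_{2i}}{p_{1i}+p_{2i}}\,K^2\Big(1-\frac{|QDa^i|}{\eta}\Big)_+\ge\omega-O(\eta).\tag{6}$$

**Proof.** Taking $A=0$ gives the bound on $\omega$. By the minimax theorem, there are $S_1\in\mathbb R^{n\times n}$, $S_2\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{d\times d}$, all positive semidefinite, with $\operatorname{Tr}S_j=b_j$ and $\operatorname{Tr}W=\eta^8$, such that $\omega=\min_A\|\Phi-A\Psi\|_F^2$. Here, for $e=(e_1,e_2,e_3)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^d$,
$$a(e)=(S_1^{1/2}e_1,\,S_2^{1/2}e_2),\qquad\Phi e=TD\,a(e),\qquad\Psi e=QD\,a(e)+W^{1/2}e_3 .$$
By least squares, $\omega=\sum_i|\Phi e^i|^2$ for any orthonormal basis $(e^i)$ of $\ker\Psi$.

Choose the basis so that it also diagonalizes the quadratic form $|e_1|^2$. The vectors $e_1^i$ are then mutually orthogonal, and so are the vectors $(e_2^i,e_3^i)$. Put $t_{1i}=|e_1^i|^2$, $t_{2i}=1-t_{1i}$ and $\bar a^i=a(e^i)$. Orthogonality gives
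$$\sum_{i:\,t_{ji}>0}\frac{|\bar a_j^i|^2}{t_{ji}}\le b_j,\qquad\sum_i|QD\bar a^i|^2=\sum_i|W^{1/2}e_3^i|^2\le\eta^8,$$
and $\bar a_j^i=0$ when $t_{ji}=0$.

Discard the indices with $TD\bar a^i=0$. For the others, put
$$q_i=\frac{|TD\bar a^i|^2}{K^2},\qquad a^i=\frac{\bar a^i}{\sqrt{q_i}},\qquad p_{ji}=\frac{q_i}{\max(t_{ji},\eta)} .$$
Then $K^2\sum_iq_i=\omega$, and (5) follows. Also $p_{1i}p_{2i}/(p_{1i}+p_{2i})\ge q_i/(1+\eta)$. By Cauchy–Schwarz,
$$\sum_iq_iK^2|QDa^i|/\eta\le K\sqrt\omega\,\eta^3=O(\eta).$$
These two bounds give (6). ∎

**Theorem 4.3.** *There is $g\in\mathcal G$ with $\operatorname{risk}_T(g)\le V-V_0+O(\eta)$.*

**Proof.** The set of pairs $(A,\psi)$ defining $\mathcal G$ is convex, and it is compact under locally uniform convergence. The mean square error is convex and continuous in $(A,\psi)$, and affine in the law of a mixed scenario. By the minimax theorem, it suffices to find a suitable $g\in\mathcal G$ for each fixed mixed scenario $(U,\zeta,\delta)$.

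**Step 1: Separate the large displacements.** Let $\Delta=\max(|\delta_1|,|\delta_2|)$. Since $\int_0^\infty M\,\mathbb P(\Delta>M)\,dM\le1$, there is $M\in[1,e^{1/\alpha}]$ for which the event $\mathcal B=\{\Delta>M\}$ satisfies
$$M^2\,\mathbb P(\mathcal B)\le\alpha.\tag{7}$$
Put $\delta_j^\circ=\delta_j\mathbf 1\{|\delta_j|\le M\}$, $\delta^*=\delta-\delta^\circ$ and $v^\circ=\zeta+D\delta^\circ$. Define
$$b_j(U)=E[|\delta_j^*|^2\mid U]+\eta,\qquad b_j=E\,b_j(U).$$
Apply Lemma 4.2 to these $b_j$. With an independent $\nu\sim\mathcal N(0,I_d)$, set
$$Y=Qv^\circ+\eta\nu,\qquad V^\circ=\operatorname{mmse}(Tv^\circ\mid Y)=O(1).$$
Steps 2 and 3 prove that
$$V^\circ+\omega+V_0\le V+O(\eta).\tag{8}$$

**Step 2: Construct another adversary.** Given $U$, draw labels $I_1,I_2$ independently of each other and of $(\zeta,\delta)$. Let
$$\mathbb P(I_j=i\mid U)=p_{ji}\,b_j(U)/b_j\qquad(i\ge1),$$
and let $I_j=0$ otherwise. By (5), $\pi_j(U):=\mathbb P(I_j\ne0\mid U)\le\eta^2$.

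Let $\Lambda_j$ be the law of $(\zeta_j,\delta_j^\circ)$ when the law of $U$ is reweighted in proportion to $b_{3-j}(U)(1-\pi_j(U))$. Under $\Lambda_j$, the first component is still standard Gaussian, and the second has second moment at most 1. Draw $(\zeta_j^\sharp,\delta_j^\sharp)\sim\Lambda_j$ independently of everything else, and define
$$(\tilde\zeta_j,\tilde\delta_j)=\begin{cases}(\zeta_j,\ \delta_j^\circ),&I_j=0,\\[2pt](\zeta_j^\sharp,\ \delta_j^\sharp+(-1)^{j+1}a_j^i),&I_j=i\ge1,\end{cases}\qquad\tilde v=\tilde\zeta+\eta\nu+D\tilde\delta .$$
Given $U$, the two blocks are independent and $\tilde\zeta$ is standard Gaussian. By (5),
$$E[|\tilde\delta_j|^2\mid U]^{1/2}\le\big(E[|\delta_j^\circ|^2\mid U]+b_j(U)\big)^{1/2}+\sqrt{\pi_j(U)}\le\sqrt{1+\eta}+\eta .$$
The ranges of $T$ and $T'$ are orthogonal, so Lemma 2.2(ii) gives
$$\operatorname{mmse}(T\tilde v\mid Q\tilde v)+\operatorname{mmse}(T'\tilde v\mid Q\tilde v)\le V+O(\eta).\tag{9}$$

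**Step 3: Bound both terms of (9) from below.** Apply Lemma 4.1 with $\gamma=(I-Q)\tilde\zeta$, $a=Q\tilde\zeta$ and $u=QD\tilde\delta$. The resulting $\hat\gamma$ is independent of $Q\tilde v$, and
$$\|T'\tilde v-T'\hat\gamma\|_2\le\|T'\|\big(\|\gamma-\hat\gamma\|_2+\|D\tilde\delta\|_2\big)+\eta\|T'\|_F=O(\eta).$$
The second term of (9) is therefore at least $V_0-O(\eta)$.

For the first term, reveal the unordered pair $\{I_1,I_2\}$ to the estimator. This can only reduce the error. The law of $\tilde v$ restricted to $\{I_1=I_2=0\}$ dominates $1-2\eta^2$ times the law of $v^\circ+\eta\nu$. Since $T\nu$ is independent of $(v^\circ,Q\nu)$, this event contributes at least $(1-2\eta^2)V^\circ$.

Now fix $i\ge1$. The events $(I_1,I_2)=(i,0)$ and $(I_1,I_2)=(0,i)$ have probabilities at least $(1-\eta^2)p_{1i}$ and $(1-\eta^2)p_{2i}$. Conditionally on either event, the block with label 0 has law $\Lambda_j$, by the choice of the reweighting. Consequently, on these two events,
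$$\tilde v=v^\sharp+DJ_1a^i+\eta\nu\qquad\text{and}\qquad\tilde v=v^\sharp-DJ_2a^i+\eta\nu,$$
respectively, where $v^\sharp$ has the *same* law in both cases, namely the one induced by $\Lambda_1\times\Lambda_2$.

Reveal $v^\sharp$ and $(I-Q)\nu$ as well. What remains is a problem with two hypotheses. The two targets are at distance $K$. The two observation densities $\varphi,\varphi'$ are Gaussian with covariance $\eta^2I$ on the range of $Q$, and their means differ by $QDa^i$. For weights $p,p'$, the Bayes error is
$$K^2\int\frac{p\varphi\,p'\varphi'}{p\varphi+p'\varphi'}\ \ge\ K^2\frac{pp'}{p+p'}\int\min(\varphi,\varphi')\ \ge\ K^2\frac{pp'}{p+p'}\Big(1-\frac{|QDa^i|}\eta\Big)_+ .$$
By (6), these events together contribute at least $\omega-O(\eta)$. This proves (8).

**Step 4: Define the estimator.** Let $A$ attain (4), and write $B_j=B_j(A)$. Then
$$\|A\|\le\frac{2}{\sigma\eta^4},\qquad\|A\|_F\le\sqrt r\,\|A\|,\qquad\|B_j\|^2\le\frac{4}{\sigma^2\eta}.$$
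Write $e:=Tv^\circ-AY=e_g+e_b$, where
$$e_g=(T-AQ)\zeta-\eta A\nu,\qquad e_b=(B_1+B_2)\delta^\circ .$$
The Gaussian fourth moment bound gives $\|e_g\|_4\le c$ and $\|(T-AQ)\zeta\|_4\le c$. Also $|e_b|\le cM$.

Put $\ell=2c^2M/\eta$. Let $\phi(y)$ be the projection of $E[Tv^\circ\mid Y=y]-Ay$ onto the centered ball of radius $\ell$. This projection is nonexpansive, and $(|e|-\ell)_+\le\eta|e_g|^2/c^2$. Hence $\|e-\phi(Y)\|_2\le\sqrt{V^\circ}+\eta$.

Define $\psi(y)=E\,\phi(y+\eta\nu)$ and $g(y)=Ay+\psi(y)$. Then $|\psi|\le\ell$ and $\operatorname{Lip}\psi\le\ell/\eta\le L$, so $g\in\mathcal G$. Averaging over $\nu$ and using Jensen's inequality,
$$\|Tv^\circ-g(Qv^\circ)\|_2\le\sqrt{V^\circ}+\eta.\tag{10}$$

**Step 5: Evaluate it on the original mixed scenario.** Outside $\mathcal B$ we have $v=v^\circ$, so (10) applies. On $\mathcal B$, the error is $(B_1+B_2)\delta^*+e'$, where $e'=(T-AQ)\zeta+e_b-\psi(Qv)$. By (7) and Hölder's inequality,
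$$\|e'\mathbf 1_{\mathcal B}\|_2\le c\,\alpha^{1/4}+(cM+\ell)\sqrt\alpha/M\le4\eta .$$
Given $U$, the vectors $\delta_1^*$ and $\delta_2^*$ are independent, and $|E[\delta_j^*\mid U]|^2\le\mathbb P(\mathcal B\mid U)$. Thus
$$E|(B_1+B_2)\delta^*|^2\le\sum_jb_j\|B_j\|^2+2\|B_1\|\|B_2\|\,\mathbb P(\mathcal B)\le\omega+O(\eta).$$
The total error is at most $V^\circ+\omega+O(\eta)$, and (8) completes the proof. ∎

### 4.3 A Dimension-Free Set of Features

Define an increasing sequence of subspaces of $\mathbb R^d$ by
$$\mathcal K_0=\operatorname{range}(J_1T^\top)+\operatorname{range}(J_2T^\top),\qquad\mathcal K_{i+1}=\mathcal K_i+D\mathcal K_i+J_1Q\mathcal K_i+J_2Q\mathcal K_i .$$
Each $\mathcal K_i$ is invariant under $J_1$ and $J_2$, and $\dim\mathcal K_i\le2r4^i$. Both $D$ and $Q$ map $\mathcal K_i$ into $\mathcal K_{i+1}$. Let $\Pi_i$ project onto $\mathcal K_i$. The features of the observation will be the coordinates of $\Pi_k\bar y$.

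**Theorem 4.4.** *There is $\bar g\in\mathcal G$ such that $\bar g=\bar g\circ\Pi_k$ and $\operatorname{risk}_T(\bar g)\le V-V_0+O(\eta)$. In particular, $\operatorname{risk}(f_{\bar g})\le(1+O(\eta))V$.*

**Proof. Step 1: A soft cutoff.** Let
$$\chi=\frac1k\sum_{i=1}^k\Pi_i,\qquad\chi'=(I-\chi^2)^{1/2}.$$
Both matrices are block diagonal contractions. Since $\chi$ is the identity on $\mathcal K_1$, we have $T\chi=T$, $TD\chi=TD$ and $T\chi'=0$.

Put $E_i=\Pi_i-\Pi_{i-1}$ and let $S\in\{D,Q\}$. Then $(I-\Pi_i)S\Pi_i=E_{i+1}SE_i$, so
$$k(S\chi-\chi S)=Z-Z^\top,\qquad Z=\sum_{i=1}^kE_{i+1}SE_i .$$
The summands of $Z$ have mutually orthogonal domains and mutually orthogonal ranges. Hence
$$\|S\chi-\chi S\|\le2\|S\|/k.\tag{11}$$

**Step 2: Transform the scenario.** Let $g$ be given by Theorem 4.3, and let $(\zeta,\delta)$ be any scenario. Put $\beta=\sqrt{1-\eta^2}$, and take independent standard Gaussian vectors $\nu,\nu'$. Then
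$$\zeta'=\beta\chi\zeta+\beta\chi'\nu'+\eta\nu,\qquad\delta'=\beta\chi\delta$$
is again a scenario. For $v'=\zeta'+D\delta'$, we have $Tv'=\beta Tv+\eta T\nu$. Therefore
$$\|Tv-g(Qv')\|_2\le\operatorname{risk}_T(g)^{1/2}+O(\eta).\tag{12}$$

Set $\gamma=(I-Q)\zeta$. The new observation is $Qv'=Y+N\gamma+N'\delta$, where
$$Y=\beta Q\chi Qv+\beta Q\chi'\nu'+\eta Q\nu,\qquad N=\beta Q\chi(I-Q),\qquad N'=\beta(QD\chi-Q\chi QD).$$
The vector $Y$ can be simulated from $\Pi_kQv$. By (11), $\|N\|\le2/k$ and $\|N'\|\le4/(\sigma k)$.

**Step 3: Remove the remaining terms.** The vector $N\gamma$ need not be small, and it may be correlated with $\delta$. Apply Lemma 4.1 with
$$a=\beta Q\chi Q\zeta+\beta Q\chi'\nu',\qquad u=\beta Q\chi QD\delta .$$
We obtain a copy $\hat\gamma$ of $\gamma$, independent of $Y$, with $\|\gamma-\hat\gamma\|_2=O(1/\eta)$.

Let $\tilde g(y)=E\,g(y+N\hat\gamma)$. The map $g$ is $2L$-Lipschitz and has at most $r$ components. The Gaussian Poincaré inequality, applied to each component given $Y$, yields
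$$\|g(Y+N\hat\gamma)-\tilde g(Y)\|_2\le2L\sqrt r\,\|N\| .$$
It follows that
$$\|g(Qv')-\tilde g(Y)\|_2\le2L\big(\|N'\delta\|_2+\|N\|\,\|\gamma-\hat\gamma\|_2+\sqrt r\,\|N\|\big)=O\Big(\frac{L}{k\eta^2}\Big)=O(\eta).\tag{13}$$

Finally, define
$$\bar g(y)=E\,\tilde g\big(\beta Q\chi y+\beta Q\chi'\nu'+\eta Q\nu\big).$$
This map does not depend on the scenario, belongs to $\mathcal G$, and satisfies $\bar g=\bar g\circ\Pi_k$. Since $\bar g(Qv)=E[\tilde g(Y)\mid v]$, Jensen's inequality with (12) and (13) gives
$$\operatorname{risk}_T(\bar g)^{1/2}\le\operatorname{risk}_T(g)^{1/2}+O(\eta).$$
The last assertion of the theorem follows from (3) and $V\ge1$. ∎

## 5 The Approximation Scheme

Theorem 4.4 leaves a problem of bounded dimension, which we solve by a finite search. We keep the hypotheses, normalization and notation of Section 4. A quantity is called *bounded* if it is at most a computable function of $(\sigma,\eta)$.

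**Lemma 5.1.** *With $O(d^3)$ operations plus a bounded number of further operations, one can compute a map $g(y)=A\Pi_ky+\psi(\Pi_ky)$ and a number $\hat V$ such that*
$$\operatorname{risk}(f_g)\le V+O(\eta),\qquad|\hat V-V|=O(\eta).$$
*The function $\psi$ is piecewise multilinear, has compact support, and is given by a table of bounded size.*

**Proof. Step 1: Compress the problem.** Compute $D$, $Q$, $T$ and orthonormal bases of the spaces $\mathcal K_i$, block by block. Each of at most $d$ basis vectors is multiplied once by $D$ and once by $Q$, so this takes $O(d^3)$ operations.

If $g=g\circ\Pi_k$, then the error $Tv-g(\Pi_kQv)$ depends only on the projections of $\zeta$ and $\delta$ onto $\mathcal K_{k+2}$. This subspace splits along the two blocks. Hence scenarios project to scenarios on $\mathcal K_{k+2}$, and every scenario on $\mathcal K_{k+2}$ arises in this way. We may therefore work in dimension at most $p=2r4^{k+2}$, with matrices of norm at most $1/\sigma$.

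**Step 2: List finitely many estimators.** In every scenario, the feature vector $Z=\Pi_kQv$ satisfies $E|Z|^2\le s^2:=2p+4/\sigma^2$. Choose $A$ from a finite $(\eta/s)$-net of $\{\|A\|\le L\}$.

Choose $\psi$ as a multilinear interpolant on the lattice of mesh $\eta/(L\sqrt p)$ in $\mathcal K_k$. At the nodes within distance $1+Ls/\eta$ of the origin, its values range over a finite $\eta$-net of the ball of radius $L$ in $\mathcal E$. At all other nodes its value is zero.

This list has bounded size, and its members have bounded Lipschitz constants. Since $\mathbb P(|Z|>Ls/\eta)\le\eta^2/L^2$, some listed $g$ satisfies $\|g(Z)-\bar g(Z)\|_2\le5\eta$ in every scenario. By (3) and Theorem 4.4, it remains only to evaluate $\operatorname{risk}_T(g)$ within $O(\eta)$ for each listed $g$. We then select the smallest computed value and add $V_0$ to obtain $\hat V$.

**Step 3: Restrict to bounded perturbations.** For a listed $g$, write the error as
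$$e(\zeta,\delta)=B_0\zeta+B\delta-\psi(Z).$$
Given a scenario and a level $M\ge1$, split $\delta=\delta^\circ+\delta^*$ as in the proof of Theorem 4.3. Put $b_j=E|\delta_j^*|^2$ and
$$R=E|e(\zeta,\delta^\circ)|^2+\sum_jb_j\|BJ_j\|^2 .$$
We have $\mathbb P(\delta^*\ne0)\le2/M^2$ and $E|\delta_j^*|\le1/M$. Moreover, $\delta_j^\circ$ and $\delta_j^*$ are never both nonzero, the two blocks are independent, and
$$E|\zeta||\delta^*|\le\sqrt2\,\|\zeta\|_4\,\mathbb P(\delta^*\ne0)^{1/4}.$$
Expanding the square therefore gives $E|e(\zeta,\delta)|^2\le R+C_1M^{-1/2}$, with $C_1$ bounded.

Let $u_j$ be a unit vector in block $j$ with $|Bu_j|=\|BJ_j\|$. Let $s_1,s_2\in\{0,\pm1\}$ be symmetric, independent of each other and of $(\zeta,\delta)$, with $\mathbb P(s_j\ne0)=b_j/M^2$. The perturbations $\delta_j^\circ+Ms_ju_j$ define a scenario and have norm at most $2M$. The term $\psi(Z)$ changes only on an event of probability at most $2/M^2$. Hence this scenario has error at least $R-C_2/M$, with $C_2$ bounded. For a suitable bounded $M$, restricting to $|\delta_j|\le2M$ thus changes $\operatorname{risk}_T(g)$ by at most $\eta$.

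**Step 4: Discretize the scenarios.** Quantize each coordinate of $\zeta$ into finitely many equiprobable cells. Round each coordinate of $\delta$ toward zero on a fine grid. For each cell of $\zeta_j$, round the conditional probabilities of the nonzero values of $\delta_j$ down to multiples of a small rational number, and move the remaining mass to zero.

These operations preserve independence and do not increase $E|\delta_j|^2$. The function $e$ has a bounded Lipschitz constant and $|\delta_j|\le2M$. We can therefore fix resolutions, depending only on $(\sigma,\eta)$, for which the mean square error changes by at most $\eta$. Conversely, every pair of such probability tables that meets the two moment constraints defines a scenario, whose error is within $\eta$ of the discrete one. Thus $\operatorname{risk}_T(g)$ is within $O(\eta)$ of a maximum of boundedly many sums, each of bounded length. ∎

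**Proof of Theorem 2.1.** Choose $\eta_0$ to be a sufficiently small absolute multiple of $\varepsilon^2$. Then Lemmas 3.2 and 3.3 with $\eta=\eta_0$ each give $V_L\le(1+\varepsilon)V$ under their hypotheses, and $(1+\eta_0)^8\le1+\varepsilon/4$. Put $\theta=\theta(\eta_0)\le\eta_0^2$.

If $\|\Sigma\|\le\theta$ or $\max_j\lambda_{\min}(\Sigma_j)\ge\eta_0^{-2}$, return the robust linear estimator and $\hat V=V_L$.

Otherwise, put $\sigma^2=\theta/\tau^2$. Under Assumption 2 i), at most $\tau$ eigenvalues of $\Sigma$ are below $\sigma^2$. Under Assumption 2 ii), we have $\lambda_{\min}(\Sigma_1)\lambda_{\min}(\Sigma_2)\ge\tau^{-2}$ and both factors are below $\eta_0^{-2}$, so no eigenvalue is below $\sigma^2$.

In each block, raise the eigenvalues below $\sigma^2$ to $\sigma^2$. This moves each normalized nominal law by at most $\sigma\sqrt\tau\le\eta_0$ in $W_2$. By the triangle inequality and Lemma 2.2(i), the risk of every estimator changes by a factor of at most $(1+\eta_0)^4$ in either direction.

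Apply Lemma 5.1 to the modified instance, with $\eta$ so small that its $O(\eta)$ terms are at most $\varepsilon/4$. Its normalized value is at least 1, so these errors are also relative errors. After undoing the normalization, we obtain
$$\operatorname{risk}(f_g)\le(1+\eta_0)^8(1+\varepsilon/4)V\le(1+\varepsilon)V,$$
and likewise $|\hat V-V|\le\varepsilon V$. Both $\sigma$ and $\eta$ depend only on $(\tau,\varepsilon)$, which gives the stated operation count and the form of $f$. ∎

**Remark.** The function $F$ is an iterated exponential. Theorem 2.1 applies to every instance with $\tau=n+m$, but it gives polynomial dependence on the dimension only when $\tau$ and $\varepsilon$ are fixed.

## 6 An Example That Requires a Nonlinear Estimator

We report no numerical experiments. The following exact calculation shows that branch (b) of Theorem 2.1 cannot be omitted.

**Example.** Let $n=m=1$ and $H=1$, with zero nominal means and
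$$\hat\Sigma_x=1,\qquad\hat\Sigma_w=81,\qquad\rho_x^2=153,\qquad\rho_w^2=25 .$$
We claim that $V<V_L=104$.

Consider a law in $\mathbb B$ with means $\mu_x,\mu_w$ and standard deviations $s,t$. By [18],
$$c_x:=\mu_x^2+(s-1)^2\le153,\qquad c_w:=\mu_w^2+(t-9)^2\le25 .$$
The error $e=x-y/2$ satisfies
$$Ee^2=\tfrac13c_x+c_w+28-\tfrac1{12}(\mu_x+3\mu_w)^2-\tfrac1{12}(s-4)^2-\tfrac34(t-12)^2\le104 .$$
Equality holds for $P^\pm=\mathcal N(\pm12,16)\times\mathcal N(\mp4,144)$.

If $Ee^2\to104$ along a sequence in $\mathbb B$, then along a subsequence the moments converge to those of $P^+$ or $P^-$. In addition, the gaps between the squared Wasserstein distances and $c_x,c_w$ tend to zero. This forces the correlation of each variable with its optimally coupled nominal Gaussian to tend to 1. Hence the subsequence converges in $W_2$ to $P^+$ or $P^-$.

Under the equal mixture of $P^+$ and $P^-$, we have $Ee=E[ey]=0$. Thus $y/2$ is the best affine estimator for this mixture, and $V_L=104$. However,
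$$E[e\mid y]=11.2\tanh(y/20)-0.4\,y$$
is not identically zero. Let $g$ be this function clipped to $[-1,1]$. Then $E[e\,g(y)]>0$, and by symmetry this expectation is the same under $P^+$ and $P^-$.

By the convergence just proved, there is $c_0>0$ such that $E[e\,g(y)]\ge c_0$ for every law in $\mathbb B$ with $Ee^2\ge104-c_0$. For $\lambda>0$, the error of $y/2+\lambda g(y)$ is at most
$$Ee^2-2\lambda E[e\,g(y)]+\lambda^2 .$$
For small $\lambda$, the supremum of this expression over $\mathbb B$ is below 104. Hence $V<104$.

## 7 Conclusion

The absence of a saddle point does not prevent (WDRE) from being solved to any fixed relative accuracy. Suppose that the normalized nominal covariance is well conditioned, or that the product of the radii is within a fixed factor of the threshold (1). Then an affine estimator needs a nonlinear correction in only a bounded number of features, and this correction can be found with polynomial dependence on the dimension.

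Two questions remain open. We do not know whether the dependence on $\tau$ can be removed. In particular, our bound is not polynomial when many normalized nominal variances are very small while others are not. We also do not know whether the dependence on $1/\varepsilon$ can be made polynomial, as a practical method would require.
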